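\documentclass[11pt]{amsart}
\usepackage{a4wide,enumerate,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{ex}[de]{Example}
\theoremstyle{plain}
\newtheorem{teo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[de]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title[Cram\'er-Rao bounds for a signal known up to translation]{Cram\'er-Rao bounds and critical Sobolev exponents for a signal known up to translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Musta, Pratelli and Trevisan proved that, if the drift of a Brownian motion ranges over all of $H^1_0$, then unbiased estimators have infinite risk in $H^1_0$ and in $W^{\alpha,p}$ for $\alpha\ge1/2$. We study how much of this survives when the derivative of the drift is a known periodic signal with an unknown shift. Unless the signal is analytic, an estimator with finite $H^1_0$ risk is unbiased at only finitely many shifts. For signals with non-zero Fourier coefficients of the form $Ar^kk^{-\beta}(1+O(1/k))$, and any infinite set of shifts, we find the exponents $\alpha\in(0,1)$ for which an unbiased estimator with finite $W^{\alpha,p}$ risk exists, $1<p<\infty$. If $r=1$ and $\alpha<1/2+1/p$, the criterion is an entropy integral. If $r<1$, the range is $\alpha<1/2$ for $\beta>1/2$, every $\alpha$ for $\beta<1/2$, and $\alpha<1/2+|A|^2p/(4p-4)$ for $\beta=1/2$. For $p=2$, we prove analogous results for Poisson intensities bounded away from zero and infinity.
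\end{abstract}

\maketitle

\section{Introduction}

This paper concerns unbiased estimation of the drift of a Brownian motion, and of the intensity of a Poisson process, from one path on $[0,1]$. Privault and R\'eveillac \cite{PR08,PR09} obtained Cram\'er-Rao bounds for these problems with $L^2$ risks. Musta, Pratelli and Trevisan \cite{MPT17} then considered Sobolev risks. They showed that an unbiased estimator of the drift has infinite risk in $H^1_0$, and in $W^{\alpha,p}$ for $\alpha\ge1/2$, so that it is no more regular than the observed path. They assume that the parameter set is stable under all Cameron-Martin translations, and their proofs add up the information bounds given by infinitely many independent directions. One may therefore suspect that the obstruction is due to the infinite dimension of the model. How small can the parameter set be made before it disappears?

We address this question for a basic model with \emph{one} real parameter. The derivative of the drift is $f(\cdot-\theta)$, where the periodic signal $f$ is known and the shift $\theta$ lies in a subset $S$ of the circle. For smooth $f$ and open $S$, the finite-dimensional Cram\'er-Rao inequality bounds the $H^1_0$ risk from below by the number of parameters, here $1$; see Ben-Haim, Michaeli and Eldar \cite{BME12}. We show that the risk is in fact infinite whenever $f$ is not real analytic, and that unbiasedness at any infinite set of shifts is enough for this conclusion (Theorem \ref{teo:h1}). We also extend the fractional bounds of \cite{MPT17}, up to an explicit constant, to all parameter sets satisfying a quadratic inequality (Theorem \ref{teo:cr}). Such sets may be countable.

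Our main result, Theorem \ref{teo:main}, locates the point where these extensions stop, for signals whose Fourier coefficients are non-zero and equal to $Ar^kk^{-\beta}(1+O(1/k))$, $k\ge1$. Let $S$ be infinite, with upper box dimension $d$, let $p\in(1,\infty)$ and $q=p/(p-1)$. Within the range $0<\alpha<1$ (and $\alpha<1/2+1/p$ if $r=1$), unbiased estimators with finite $W^{\alpha,p}$ risk exist below the exponent
\[
\alpha^*=\begin{cases}
1/2+(1-d)/p&\text{if $r=1$,}\\
1/2&\text{if $r<1$ and $\beta>1/2$,}\\
1/2+q|A|^2/4&\text{if $r<1$ and $\beta=1/2$,}\\
+\infty&\text{if $r<1$ and $\beta<1/2$,}
\end{cases}
\]
and do not exist above it. We also decide the case $\alpha=\alpha^*$. By the second line, a single convergent sequence of analytic drifts has the same threshold as the whole Cameron-Martin space. In the third line, which covers the Newtonian potential of a mass on a circular orbit, the threshold varies continuously with the signal-to-noise ratio. In that case an unbiased estimator with finite $H^1_0$ risk exists exactly when $|A|>1$, and we construct one explicitly.

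Our lower bounds rest on the classical idea of testing an estimator against linear combinations of likelihood ratios, due to Barankin \cite{Bar49}; see also \cite{CR51}, and \cite{JSH12} for its reproducing kernel form. It has long been applied to the estimation of a delay \cite{Swe59,MH69}. Unbiased estimation on nonlinear subsets of a finite-dimensional space is studied in \cite{JSHBE14,DL26}, and \cite{SLS16} proves non-existence for estimators required to take values in the parameter set, which we do not require. To our knowledge, the regularity of unbiased estimators of the translated signal itself has not been determined before. Other borrowed tools are credited where they are used.

Section \ref{sec:small} contains the bounds for general parameter sets. In Section \ref{sec:shift} we state the main theorem and prove it, except for the construction of nonlinear estimators, which occupies Section \ref{sec:smooth}. Section \ref{sec:poisson} treats Poisson processes, with quadratic risks.

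\section{Drift estimation on small parameter sets}\label{sec:small}

Let $X=(X_t)_{t\in[0,1]}$ be a Brownian motion on $(\Omega,\F,\p)$. The $\sigma$-algebra $\F$ may be larger than that generated by $X$, so randomized estimators are allowed. Let $H^1_0$ be the space of real functions $u_t=\int_0^t\dot u_s\,ds$ with square integrable $\dot u$. For $u\in H^1_0$, the process $X^u:=X-u$ is a Brownian motion under
\[
\p^u:=\exp\Big(\int_0^1\dot u\,dX-\frac12\int_0^1\dot u^2\,dt\Big)\,\p .
\]
We identify $[0,1)$ with $\T=\R/\Z$ and write $\|\cdot\|$ for the norm of $L^2=L^2(\T;\mathbb C)$. We put $e_k(t)=e^{2\pi ikt}$, and denote by $\hat g(k)$ the Fourier coefficients of a function or measure $g$. Throughout, $\alpha\in(0,1)$, the exponents $p,q\in(1,\infty)$ are conjugate, and $\|\cdot\|_{p,u}$ is the norm of $L^p(\p^u)$.

\begin{de}
An estimator is a measurable process $\xi:\Omega\times[0,1]\to\R$. It is unbiased at $v\in H^1_0$ if $\xi_t\in L^1(\p^v)$ and $\E^v[\xi_t]=v_t$ for every $t$. It is unbiased on $\Theta\subseteq H^1_0$ if this holds at every $v\in\Theta$.
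\end{de}

As in \cite{MPT17}, the risks of $\xi$ at $u$ are $\E^u[\|\xi-u\|^2_{H^1_0}]$ and $\E^u[\|\xi-u\|^p_{W^{\alpha,p}_0}]$. Here $\|g\|_{H^1_0}=\|\dot g\|$, with value $+\infty$ outside $H^1_0$, and
\[
\|g\|^p_{W^{\alpha,p}_0}=\int_0^1\int_0^1\frac{|g_t-g_s|^p}{|t-s|^{1+\alpha p}}\,ds\,dt .
\]

Fix $u\in H^1_0$. For a \emph{complex} function $h\in L^2$, let $\cE(h):=\exp(\int_0^1h\,dX^u-\frac12\int_0^1h^2\,dt)$. A Gaussian computation gives
\begin{equation}\label{eq:norm}
\log\|\cE(h)\|_{q,u}=\frac q4\,\|h\|^2+\frac{q-2}4\,\re\int_0^1h^2\,dt .
\end{equation}
The map $\cE:L^2\to L^q(\p^u)$ is thus bounded on bounded sets, and it is holomorphic. For $v\in H^1_0$ we have $\cE(\dot v-\dot u)=d\p^v/d\p^u$. Hence, if $\xi$ is unbiased at $v$, the error $\Delta:=\xi-u$ satisfies
\begin{equation}\label{eq:id}
\E^u\big[(\Delta_t-\Delta_s)\,\cE(h)\big]=\int_s^th(x)\,dx,\qquad\text{for $h=\dot v-\dot u$.}
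\end{equation}

We begin with the $H^1_0$ risk. By \cite[Theorem 2.5]{MPT17}, an estimator with finite risk is biased at some point of $H^1_0$. The next result shows that, on every ball, the points where it is unbiased lie on a finite-dimensional analytic manifold. The proof is a Lyapunov-Schmidt reduction, in the spirit of the determining modes of \cite{FP67}. Let $P_n$ be the Fourier projection on the frequencies $|k|\le n$. Given a real $f\in L^2$ and $\theta\in\T$, write
\[
f_\theta:=f(\cdot-\theta),\qquad u^\theta_t:=\int_0^tf_\theta(x)\,dx .
\]

\begin{teo}[Estimators with finite $H^1_0$ risk]\label{teo:h1}
Assume that $\E^u[\|\xi-u\|^p_{H^1_0}]<\infty$ for some $u\in H^1_0$ and some $p>1$.
\begin{enumerate}[(i)]
\item For every $R>0$ there are $n\ge1$ and a bounded holomorphic map $\Phi:\{x\in P_nL^2:\|x\|<R\}\to L^2$ such that $\dot v=\Phi(P_n\dot v)$ whenever $\xi$ is unbiased at $v$ and $\|\dot v\|<R$.
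\item If $f$ is not a.e.\ equal to a real analytic function on $\T$, then $\xi$ is unbiased at $u^\theta$ for at most finitely many $\theta\in\T$.
\end{enumerate}
\end{teo}

\begin{proof}
The map $m(h):=\E^u[\dot\xi\,\cE(h-\dot u)]$ is holomorphic from $L^2$ to itself, and $m(\dot v)=\dot v$ if $\xi$ is unbiased at $v$. Let $Q_n=I-P_n$. By H\"older's inequality, \eqref{eq:norm} and dominated convergence,
\[
\sup_{\|h\|\le3R}\|Q_nm(h)\|\le C\,\E^u\big[\|Q_n\dot\xi\|^p\big]^{1/p}\longrightarrow0 .
\]
Choose $n$ so that the supremum is at most $R/2$. By Cauchy's estimate, $Q_nm$ is $1/2$-Lipschitz on the ball of radius $2R$. So, for $\|x\|<R$, the map $y\mapsto Q_nm(x+y)$ is a contraction of the closed ball of radius $R$ in $Q_nL^2$. Its fixed point $y(x)$ is holomorphic in $x$, as the uniform limit of the iterates started at $0$. If $m(\dot v)=\dot v$ and $\|\dot v\|<R$, uniqueness of the fixed point gives $Q_n\dot v=y(P_n\dot v)$. This proves (i), with $\Phi(x)=x+y(x)$.

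For (ii), take $R>\|f\|$. The function $\theta\mapsto P_nf_\theta$ is entire and periodic, so its norm is less than $R$ on some strip $|\operatorname{Im}\theta|<\delta$. On this strip $\Phi(P_nf_\theta)$ is holomorphic, with norm at most $2R$. Suppose that $\xi$ is unbiased at $u^\theta$ for infinitely many $\theta\in\T$. The $k$-th Fourier coefficient of $\Phi(P_nf_\theta)$ equals $\hat f(k)e^{-2\pi ik\theta}$ at these points, hence on the whole strip. It follows that $|\hat f(k)|\le2Re^{-2\pi\delta|k|}$ for every $k$, so $f$ is analytic.
\end{proof}

We turn to fractional risks. Given $\Theta\subseteq H^1_0$, let $V$ be the closed real span of the differences $\dot v-\dot u$, for $u,v\in\Theta$. Let $\Pi$ be the orthogonal projection on $V$, and put
\[
J_{\alpha,p}:=2\iint_{0<s<t<1}\frac{\|\Pi1_{[s,t]}\|^p}{(t-s)^{1+\alpha p}}\,ds\,dt .
\]
For any fixed $u\in\Theta$, the least squares estimator on the affine span of $\Theta$ is
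\begin{equation}\label{eq:ls}
\xi^{\rm LS}_t:=u_t+\int_0^1\Pi1_{[0,t]}\,d(X-u).
\end{equation}
For $v\in\Theta$ we have $\xi^{\rm LS}_t-v_t=\int_0^1\Pi1_{[0,t]}\,dX^v$. So $\xi^{\rm LS}$ is unbiased on $\Theta$, and its $W^{\alpha,p}$ risk is constant, equal to $c_pJ_{\alpha,p}$, where $c_p$ is the $p$-th absolute moment of $N(0,1)$. Under the following condition, nonlinear estimators gain at most a constant factor.

\begin{teo}[Cram\'er-Rao inequality on small sets]\label{teo:cr}
Let $u\in\Theta$ and $\Lambda>0$. Assume that
\begin{equation}\label{eq:Q}
\Big\|\sum_ic_i\,h_i\otimes h_i\Big\|^2_{L^2(\T^2)}\le\Lambda\,\Big\|\sum_ic_ih_i\Big\|^2
\end{equation}
for all finite families $c_i\in\R$ and $h_i=\dot v_i-\dot u$, with $v_i\in\Theta$. Let $q_*=\max\{1,q-1\}$. Then every estimator $\xi$ unbiased on $\Theta$ satisfies
\[
\E^u\big[\|\xi-u\|^p_{W^{\alpha,p}_0}\big]\ge\Big(\frac{\Lambda}{e^{q_*\Lambda}-1}\Big)^{p/2}J_{\alpha,p}.
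\]
\end{teo}

\begin{proof}
Let $G$ be the Gram matrix of $(h_i)$, and $G^{\circ n}$ its $n$-th entrywise power. Condition \eqref{eq:Q} says that $\Lambda G-G^{\circ2}$ is positive semidefinite. By the Schur product theorem and induction, so is $\Lambda^{n-1}G-G^{\circ n}$, for every $n\ge1$.

Nelson's hypercontractivity theorem \cite{Nel73} states that the linear map $\cE(h)\mapsto\cE(\rho h)$ is a contraction from $L^2(\p^u)$ to $L^{1+\rho^{-2}}(\p^u)$, for $0<\rho\le1$. We apply it with $\rho=q_*^{-1/2}$. For $Y=\sum_ic_i(\cE(h_i)-1)$, we get
\[
\|Y\|_{q,u}^2\le\Big\|\sum_ic_i\big(\cE(\sqrt{q_*}\,h_i)-1\big)\Big\|^2_{2,u}=\sum_{i,j}c_ic_j\big(e^{q_*G_{ij}}-1\big)\le\frac{e^{q_*\Lambda}-1}{\Lambda}\,\Big\|\sum_ic_ih_i\Big\|^2 .
\]
By \eqref{eq:id}, $\E^u[(\Delta_t-\Delta_s)Y]=\int_s^t\sum_ic_ih_i$. The sums $\sum_ic_ih_i$ are dense in $V$, so H\"older's inequality gives
\[
\|\Delta_t-\Delta_s\|_{p,u}\ge\Big(\frac{\Lambda}{e^{q_*\Lambda}-1}\Big)^{1/2}\|\Pi1_{[s,t]}\| .
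\]
We conclude by taking $p$-th powers and integrating.
\end{proof}

Condition \eqref{eq:Q} is the one that defines reproducing kernel Hilbert algebras in \cite[Definition 2.1]{GM24}. For $p=2$ the constant in the theorem cannot be improved: if $\Theta=\{u,v\}$, $h=\dot v-\dot u$ and $\Lambda=\|h\|^2$, equality holds for $\xi=u+(v-u)(\cE(h)-1)/(e^\Lambda-1)$.

\begin{ex}[A change point]
Let $\Theta$ consist of the drifts $a(t-\theta)_+$, $\theta\in[0,1]$, with $a\neq0$ known, and let $u$ correspond to $\theta_0$. Put $F=\sum_ic_ih_i$. The function $\sum_ic_ih_i(x)h_i(y)$ equals $aF(x\wedge y)$ on $[0,\theta_0]^2$, equals $-aF(x\vee y)$ on $[\theta_0,1]^2$, and vanishes elsewhere. Hence \eqref{eq:Q} holds with $\Lambda=2a^2$. Since $\Pi$ is the identity, the bound of \cite[Theorem 2.9]{MPT17} holds on this curve, multiplied by $2a^2/(e^{2a^2}-1)$. The factor tends to $1$ as $a\to0$.
\end{ex}

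\begin{oss}\label{oss:lacunary}
Theorem \ref{teo:h1}(ii) is sharp in two respects. On a finite set of shifts, $\xi^{\rm LS}$ is unbiased and has finite $H^1_0$ risk, equal to $\dim V$. Moreover, $H^1_0$ cannot be replaced by any $W^{\alpha,p}$ with $\alpha<1$. Indeed, for the set of all translates of $f=\sum_{j\ge0}2^{-j}\re e_{2^j}$, one has $\|\Pi1_{[s,s+\ell]}\|^2\le C\sum_j\min\{\ell^2,4^{-j}\}\le C\ell^2\log(2/\ell)$, so $J_{\alpha,p}<\infty$.
\end{oss}

\section{Drift estimation for a translated signal}\label{sec:shift}

In this section, $S\subseteq\T$ is an infinite set and $\Theta=\{u^\theta:\theta\in S\}$. By Remark \ref{oss:lacunary}, fractional risks depend on how the spectrum of $f$ is distributed. We assume that the real signal $f\in L^2$ satisfies
\begin{equation}\label{eq:f}
\hat f(0)=0,\qquad 0\neq\hat f(k)=A\,r^k\,k^{-\beta}\big(1+O(1/k)\big)\quad\text{for $k\ge1$,}
\end{equation}
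with $A\in\mathbb C\setminus\{0\}$, $r\in(0,1]$ and $\beta\in\R$. If $r=1$, then necessarily $\beta>1/2$. We set $\gamma:=|A|^2$, and we let $N(\veps)$ be the largest number of points of $S$ at mutual distance at least $\veps$ in $\T$.

\begin{de}
The space $W^{\alpha,p}$ (or $H^1_0$) is \emph{attainable} if some estimator is unbiased on $\Theta$ and has bounded risk on $\Theta$ in that space. It is \emph{forbidden} if every estimator unbiased on $\Theta$ has infinite risk at every point of $\Theta$.
\end{de}

\begin{teo}[Critical exponents]\label{teo:main}
Assume \eqref{eq:f}, and let $S$ be infinite, $\alpha\in(0,1)$, $p\in(1,\infty)$. In each of the following cases, $W^{\alpha,p}$ is attainable if the stated condition holds, and forbidden otherwise.
\begin{enumerate}[(a)]
\item For $r=1$ and $\alpha<1/2+1/p$, the condition is $\int_0^1N(\veps)\,\veps^{p(1/2-\alpha)}\,d\veps<\infty$.
\item For $r<1$ and $\beta>1/2$, the condition is $\alpha<1/2$.
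\item For $r<1$ and $\beta=1/2$, the condition is $\alpha<1/2+q\gamma/4$.
\item For $r<1$ and $\beta<1/2$, there is no condition.
\end{enumerate}
The space $H^1_0$ is attainable in case (d), and in case (c) if $\gamma>1$. For all other signals satisfying \eqref{eq:f}, it is forbidden.
\end{teo}

The restriction $\alpha<1/2+1/p$ in (a) is void for $p\le2$. If $S$ has upper box dimension $d$, the integral converges for $\alpha<1/2+(1-d)/p$ and diverges for $\alpha>1/2+(1-d)/p$. If $S$ contains an arc, it converges exactly for $\alpha<1/2$.

\begin{ex}
The sawtooth $f(t)=t-1/2$, $t\in[0,1)$, falls under (a), as do its iterated periodic primitives with zero mean. For the other cases, take $r<1$ and $c,s>0$, and let $f$ be $c\,|1-re^{2\pi it}|^{-s}$ minus its mean. The coefficients $\hat f(k)$, $k\ge1$, are positive, and formula \eqref{eq:sk} below gives \eqref{eq:f} with $\beta=1-s/2$. The threshold is therefore $1/2$ for $s<1$, while $H^1_0$ is attainable for $s>1$. The critical value $s=1$ gives the Newtonian potential, at a fixed point, of a mass on a circular orbit. For it, $\gamma=c^2/(\pi(1-r^2))$.
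\end{ex}

\begin{proof}[Proof of Theorem \ref{teo:main}] (Reduction to least squares for $\beta>1/2$, and case (b).)
Put $a_k=|\hat f(k)|^2$. We have $r^{|j|+|k-j|}\le r^{|k|}$, and one of $|j|$, $|k-j|$ is at least $|k|/2$. Since $2\beta>1$, it follows that $(a*a)_k\le Ca_k$ for $k\ne0$. This implies \eqref{eq:Q}, as in \cite[Theorem 2.2]{GM24}. Indeed, let $u=u^{\theta_0}$, $h_i=f_{\theta_i}-f_{\theta_0}$ and $\nu=\sum_ic_i(\delta_{\theta_i}-\delta_{\theta_0})$. Then $\hat\nu(0)=0$, $\sum_ic_ih_i=f*\nu$, and
\[
\sum_ic_i\,h_i\otimes h_i=\int f_\theta\otimes f_\theta\,\nu(d\theta)-f_{\theta_0}\otimes(f*\nu)-(f*\nu)\otimes f_{\theta_0}.
\]
The squared norm of the integral is $\sum_k(a*a)_k|\hat\nu(k)|^2\le C\|f*\nu\|^2$, which proves \eqref{eq:Q}. By Theorem \ref{teo:cr} and \eqref{eq:ls}, $W^{\alpha,p}$ is attainable if $J_{\alpha,p}<\infty$, and forbidden otherwise.

Let $r<1$, and let $g$ be a real function orthogonal to $V$. The analytic function $\theta\mapsto\int gf_\theta$ is constant on $S$, hence on $\T$. As $\hat f(k)\ne0$ for $k\ne0$, the function $g$ is constant. Thus $V$ consists of all real functions with zero mean, and $\|\Pi1_{[s,s+\ell]}\|^2=\ell-\ell^2$. This proves (b). In this case $H^1_0$ is forbidden, because it embeds in $W^{1/2,2}$. For $r=1$ it is forbidden by Theorem \ref{teo:h1}.
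\end{proof}

For case (a) we need three classical facts. Let $B_j$, $j\ge0$, be the Fourier projection on the frequencies $2^j\le k<2^{j+1}$, and let $d_\T$ be the distance on $\T$.
\begin{enumerate}[(F1)]
\item If $\sup_k|m_k|+\sum_k|m_{k+1}-m_k|\le1$, the Fourier multiplier $(m_k)$ has norm at most $C_s$ on $L^s(\T)$, for $1<s<\infty$ (Stechkin's theorem, see \cite{EG77}). By the Marcinkiewicz-Zygmund theorem, the same holds on $L^s(\T;\ell^2)$.
\item For real $g\in L^p(\T)$, by \cite[Section 3.5]{ST87} and (F1),
\[
\int_\T\int_\T\frac{|g_t-g_s|^p}{d_\T(s,t)^{1+\alpha p}}\,ds\,dt\asymp\sum_{j\ge0}2^{j(\alpha-1)p}\,\|(B_jg)'\|^p_{L^p(\T)}.
\]
\item Let $\nu=\sum_ic_i\delta_{\theta_i}$, with points at mutual distance at least $\veps$. The sum of $|\hat\nu(k)|^2$ over any $L$ consecutive integers lies between $(L-1/\veps)\sum_i|c_i|^2$ and $(L+1/\veps)\sum_i|c_i|^2$. This is the large sieve form of \cite[Theorem 1]{MV74}.
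\end{enumerate}

\begin{proof}[Proof of Theorem \ref{teo:main}] (Case (a).)
Let $\kappa=1+p(1/2-\alpha)$, which is positive by assumption, and let $N_j=N(2^{-j})$. We have to show that $J_{\alpha,p}<\infty$ if and only if $\sum_j2^{-j\kappa}N_j<\infty$.

By the Gram-Schmidt procedure, $V$ has an orthonormal basis $\phi_i=f*\nu_i$, where each $\nu_i$ is a finitely supported real measure on $S$ with zero mass. Define
\[
w_j(t):=2^{-j}\sum_i|B_j\phi_i(t)|^2,\qquad I_j(s):=2^j\int_\T w_j(t)^{s/2}\,dt .
\]
Note that $I_j(2)$ is the squared Hilbert-Schmidt norm of $B_j$ on $V$.

Under $\p^u$, the error $g=\xi^{\rm LS}-u$ is a periodic Gaussian process, and $(B_jg)'=\sum_iZ_iB_j\phi_i$, with $(Z_i)$ independent standard normal variables. We apply (F2) to $g$ and take expectations. The left hand side differs from $c_pJ_{\alpha,p}$ only through the pairs with $|t-s|>1/2$. These give a finite contribution to both quantities, because $\E^u[|g_t-g_s|^2]\le d_\T(s,t)$ and $\kappa>0$. By the equivalence of Gaussian moments,
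\begin{equation}\label{eq:J}
J_{\alpha,p}<\infty\quad\Longleftrightarrow\quad\sum_j2^{-j\kappa}I_j(p)<\infty .
\end{equation}
We claim that
\begin{equation}\label{eq:claims}
I_j(s)\le C_sN_j\quad(1<s<\infty),\qquad\text{and}\qquad N_j-1\le C\sum_{l\le j+1}I_l(2).
\end{equation}

For the first inequality, let $n=2^j$ and fix an integer $m>\beta+1/2$. Let $\psi$ be the $m$-fold convolution on $\T$ of the uniform density on $[-1/(8n),1/(8n)]$. Thus $\hat\psi(k)=(\sin y/y)^m$, with $y=\pi k/(4n)$. We have $\psi*\nu_i=K*\phi_i$, where $K=\sum_{k\ne0}(\hat\psi(k)/\hat f(k))e_k$. Bessel's inequality gives, for every $t$,
\[
\sum_i|\psi*\nu_i(t)|^2\le\|K\|^2\le C\sum_{k\ge1}k^{2\beta}\min\{1,n/k\}^{2m}\le Cn^{2\beta+1}.
\]
The sum on the left vanishes outside the $m/(8n)$-neighbourhood of $S$, whose measure is at most $CN_j/n$. Now $B_j\phi_i$ is obtained from $n^{-\beta}\psi*\nu_i$ by the multiplier equal to $n^\beta\hat f(k)/\hat\psi(k)$ for $n\le k<2n$, and to zero elsewhere. On this range $\hat\psi$ is monotone and at least $(2/\pi)^m$, and the errors $O(1/k)$ in \eqref{eq:f} have bounded sum. So the multiplier has supremum and variation bounded uniformly in $n$. By (F1), $\int(nw_j)^{s/2}\le C_sn^{s/2}N_j/n$, as claimed.

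For the second inequality, choose $N_j$ points $\theta_i\in S$ at mutual distance at least $2^{-j}$. The functions $\phi=\sum_ic_if_{\theta_i}$ with $\sum_ic_i=0$ form a subspace $V'\subseteq V$ of dimension $N_j-1$. By (F3),
\[
\|B_l\phi\|^2\asymp2^{l(1-2\beta)}\sum_ic_i^2,\qquad\text{for $l\ge j+1$.}
\]
Since $\beta>1/2$, the sum of these terms is at most $C\|B_{j+1}\phi\|^2$. Therefore $\|\phi\|^2\le C\sum_{l\le j+1}\|B_l\phi\|^2$ on $V'$. Summing over an orthonormal basis of $V'$ completes the proof of \eqref{eq:claims}.

If $\sum_j2^{-j\kappa}N_j<\infty$, then \eqref{eq:J} and \eqref{eq:claims} give $J_{\alpha,p}<\infty$. Conversely, assume that $J_{\alpha,p}<\infty$, and let $\Sigma_L=\sum_{j\le L}2^{-j\kappa}N_j$. By H\"older's inequality and \eqref{eq:claims},
\[
I_l(2)\le I_l(p)^{1/p}I_l(q)^{1/q}\le CI_l(p)^{1/p}N_l^{1/q}.
\]
Using the second inequality in \eqref{eq:claims}, then $\kappa>0$, and H\"older's inequality for sums, we find
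\[
\Sigma_L\le C+C\sum_{l\le L+1}2^{-l\kappa}I_l(2)\le C+C\Big(\sum_l2^{-l\kappa}I_l(p)\Big)^{1/p}\Sigma_{L+1}^{1/q}.
\]
Finally, $N_{j+1}\le5N_j$, so $\Sigma_{L+1}\le C\Sigma_L$. Hence $\Sigma_L\le C+C\Sigma_L^{1/q}$, and $\Sigma_L$ is bounded.
\end{proof}

For $\beta=1/2$ we use a different test. Unbiasedness extends by analytic continuation to complex shifts, and we move the shift close to a singularity of the signal. The $L^2$ energy of the shifted signal diverges logarithmically there, so the likelihood ratio grows only polynomially.

\begin{prop}[Cram\'er-Rao inequality in the critical case]\label{prop:lower}
Assume \eqref{eq:f} with $r<1$ and $\beta=1/2$, and let $S$ be infinite. There are $c,\ell_0>0$ such that, for every $\xi$ unbiased on $\Theta$ and every $u\in\Theta$, the error $\Delta=\xi-u$ satisfies
\[
\|\Delta_t-\Delta_s\|_{p,u}\ge c\,|t-s|^{1/2+q\gamma/4},\qquad\text{for $|t-s|\le\ell_0$.}
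\]
In particular, $W^{\alpha,p}$ is forbidden for $\alpha\ge1/2+q\gamma/4$. Moreover, $H^1_0$ is forbidden for $\gamma\le1$.
\end{prop}

\begin{proof}
The function $F_z=\sum_k\hat f(k)z^ke_k\in L^2$ is holomorphic in the annulus $r<|z|<1/r$, and $F_z=f_\theta$ for $z=e^{-2\pi i\theta}$. We may assume that $\Delta_t-\Delta_s\in L^p(\p^u)$. With $h=F_z-\dot u$, both sides of \eqref{eq:id} are then holomorphic in $z$. They agree at infinitely many points of the unit circle, hence on the annulus.

Take $z=r^{-1}e^{-\ell-2\pi i\tau}$, with $\tau\in\T$ and $\ell>0$ small enough that $|z|\ge1$. By \eqref{eq:f},
\begin{equation}\label{eq:h}
h(x)=A\sum_{k\ge1}k^{-1/2}e^{-k\ell}e_k(x-\tau)+R(x),\qquad|\hat R(k)|\le C(1+|k|)^{-3/2},
\end{equation}
uniformly in $\ell$, $\tau$ and $u$. Consequently $\|h\|^2=\gamma\log(1/\ell)+O(1)$. Also $\int h^2=O(1)$, since the main term has only positive frequencies. By \eqref{eq:norm},
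\begin{equation}\label{eq:Eh}
\|\cE(h)\|_{q,u}\le C\ell^{-q\gamma/4}.
\end{equation}
For $s<t$, choose $\ell=t-s$ and $\tau=(s+t)/2$. As $R$ is bounded, convergence of Riemann sums gives, as $\ell\to0$,
\[
\int_s^th=A\sum_{k\ge1}e^{-k\ell}\,\frac{\sin(\pi k\ell)}{\pi k^{3/2}}+O(\ell)=A\,\ell^{1/2}\Big(\int_0^\infty\frac{e^{-x}\sin(\pi x)}{\pi x^{3/2}}\,dx+o(1)\Big).
\]
The last integral is positive, because $e^{-x}x^{-3/2}$ is decreasing. H\"older's inequality in \eqref{eq:id} now gives the bound on the increments. The $W^{\alpha,p}$ risk is thus at least $c\int_0^{\ell_0}\ell^{p(1/2+q\gamma/4-\alpha)-1}d\ell$, which diverges for $\alpha\ge1/2+q\gamma/4$.

Suppose next that the $H^1_0$ risk at $u$ is finite. Then \eqref{eq:id} reads $\E^u[\dot\Delta\,\cE(h)]=h$. We apply $B_j$ and evaluate at $\tau$, taking $\ell=2^{-j}$. For large $j$, \eqref{eq:h} gives $|B_jh(\tau)|\ge c\,2^{j/2}$. By \eqref{eq:Eh} with $q=2$,
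\[
\E^u\big[|B_j\dot\Delta(\tau)|^2\big]\ge c\,2^{j(1-\gamma)},\qquad\text{for every $\tau$.}
\]
Integrating in $\tau$ and summing in $j$, we see that $\gamma>1$.
\end{proof}

\section{Unbiased estimators smoother than the observation}\label{sec:smooth}

In this section we prove the existence statements in cases (c) and (d), which completes the proof of Theorem \ref{teo:main}. Least squares is of no use here: $V$ again consists of all real functions with zero mean, so the error of $\xi^{\rm LS}$ is a Brownian bridge.

We start from a familiar observation: an equivariant statistic can often be made unbiased by rescaling (see e.g.\ \cite[Example 5]{DL26}). In our model this can be done separately at each frequency. The statistic is chosen so that H\"older's inequality in Proposition \ref{prop:lower} is nearly an equality. For $\beta=1/2$ and $p=2$, it is close to a regularization of the holomorphic multiplicative chaos of \cite{NPS23}, but only Gaussian moment formulas are needed.

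We first record an expansion. For $a>0$, $b\in\R$ and $0<x\le r<1$, define $s_k$ by
\[
(1-xw)^{-a}(1-x/w)^{-b}=\sum_{k\in\Z}s_kw^k,\qquad|w|=1 .
\]
For $k\ge1$ we have $s_k=\sum_{l\ge0}\binom{k+l+a-1}{k+l}\binom{l+b-1}{l}x^{k+2l}$. The first binomial coefficient equals $k^{a-1}\Gamma(a)^{-1}(1+O((1+l)^{a+1}/k))$, and the second grows at most polynomially in $l$. Hence, uniformly in $x\le r$,
\begin{equation}\label{eq:sk}
s_k=\frac{x^k\,k^{a-1}}{\Gamma(a)\,(1-x^2)^b}\,\big(1+O(1/k)\big).
\end{equation}

\begin{prop}\label{prop:upper}
Assume \eqref{eq:f} with $r<1$. If $\beta=1/2$, let $\delta=1/2+q\gamma/4$; if $\beta<1/2$, let $\delta=2$. There is an estimator $\xi$ which is unbiased at $u^\theta$ for every $\theta\in\T$, and whose $W^{\alpha,p}$ risk is bounded in $\theta$, for every $\alpha<\min\{1,\delta\}$. If $p=2$ and $\delta>1$, its $H^1_0$ risk is bounded as well.
\end{prop}

\begin{proof}
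Let $a=q\gamma/2$ if $\beta=1/2$, and $a=2-\beta$ if $\beta<1/2$. Put $b=a(2/p-1)$. For $j\ge0$, let $n=2^j$ and $x=re^{-1/n}$, and define
\[
g_j:=\sum_{k\ge1}\frac{x^k}{k\hat f(k)}\,e_k,\qquad\sigma_j^2:=\|g_j\|^2,\qquad G_j(t):=\int_0^1g_j(t-y)\,dX_y .
\]
By \eqref{eq:f}, $\sigma_j^2=\gamma^{-1}\log n+O(1)$ if $\beta=1/2$, and $\sigma_j^2=O(1)$ if $\beta<1/2$.

Fix $u=u^\theta$, and write $w=e_1(t-\theta)$. Under $\p^u$, the variable $G_j(t)$ is complex Gaussian, with mean $\sum_{k\ge1}x^kw^k/k=-\log(1-xw)$ and variance $\sigma_j^2$. The mean is bounded uniformly in $j$, $t$ and $\theta$. The centred part is rotation invariant, because $\int g_j^2=0$. Therefore the statistic
\[
U_j(t):=\exp\big(aG_j(t)+b\,\overline{G_j(t)}-ab\,\sigma_j^2\big)
\]
satisfies
\begin{equation}\label{eq:U}
\E^u[U_j(t)]=\sum_ks_k\,e_k(t-\theta),\qquad\|U_j(t)\|_{p,u}\le Ce^{(p(a+b)^2/4-ab)\sigma_j^2}=Ce^{a^2\sigma_j^2/q}.
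\end{equation}

By \eqref{eq:sk}, there is $j_0\ge1$ such that $s_k\ne0$ whenever $j\ge j_0$ and $n\le k<2n$. For these $j$, set
\[
K_j:=\sum_{n\le k<2n}\frac{\hat f(k)}{s_k}\,e_k,\qquad\eta_j:=K_j*U_j .
\]
For $j<j_0$, set $\eta_j:=\sum_{n\le k<2n}\big(\int_0^1e_{-k}\,dX\big)e_k$. In both cases, $\eta_j$ is a random trigonometric polynomial, defined without reference to $\theta$, and $\E^u[\eta_j]=B_jf_\theta$.

By \eqref{eq:f} and \eqref{eq:sk}, the coefficients of $K_j$ are
\[
A\,\Gamma(a)\,(1-x^2)^b\,e^{k/n}\,k^{1-\beta-a}\big(1+O(1/k)\big).
\]
Their supremum and variation on $n\le k<2n$ are $O(n^{1-\beta-a})$. Summation by parts and the logarithmic $L^1$ bound for Dirichlet kernels give $\|K_j\|_{L^1(\T)}\le Cj\,n^{1-\beta-a}$. In the same way, the primitive of $K_j$ with zero mean has $L^1$ norm at most $Cj\,n^{-\beta-a}$. Our choice of $a$ yields
\[
n^{1-\beta-a}\,e^{a^2\sigma_j^2/q}\le Cn^{1-\delta};
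\]
for $\beta=1/2$, the exponent is $1/2-q\gamma/2+q\gamma/4$. Minkowski's inequality and \eqref{eq:U} now give, uniformly in $s$, $t$ and $\theta$,
\begin{equation}\label{eq:eta}
\|\eta_j(t)\|_{p,u}\le C(1+j)\,2^{j(1-\delta)},\qquad\Big\|\int_s^t\eta_j\Big\|_{p,u}\le C(1+j)\,2^{-j\delta}\min\{1,2^j|t-s|\}.
\end{equation}

Define
\[
\xi_t:=2\re\sum_{j\ge0}\int_0^t\eta_j(y)\,dy,
\]
with $\xi_t=0$ where the series diverges. By \eqref{eq:eta}, for each $t$ the series converges almost surely and in $L^p(\p^u)$. Hence $\E^u[\xi_t]=2\re\sum_j\int_0^tB_jf_\theta=u^\theta_t$. If $\alpha<\alpha'<\min\{1,\delta\}$, then \eqref{eq:eta} also gives $\|\xi_t-\xi_s\|_{p,u}\le C|t-s|^{\alpha'}$. The drifts $u^\theta$ are uniformly Lipschitz, so the $W^{\alpha,p}$ risk is bounded. If $p=2$ and $\delta>1$, the first bound in \eqref{eq:eta} shows that the series converges absolutely in $L^2(\p^u;H^1_0)$, with a bound independent of $\theta$.
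\end{proof}

\section{Intensity estimation for a translated signal}\label{sec:poisson}

Now let $X$ be a Poisson process with unit intensity under $\p$, with jump times $(T_k)$. Let $\lambda>0$ be known, and let $f$ be a real function with zero mean such that $\lambda+f$ is bounded away from zero and infinity. We consider the intensities $\dot u^\theta=\lambda+f_\theta$, $\theta\in S$, and put $M:=\sup(\lambda+f)$. The process $X$ has intensity $\dot u$ under
\[
\p^u:=e^{-\int_0^1(\dot u-1)\,dt}\prod_{k\le X_1}\dot u(T_k)\;\p .
\]
Estimators of $u$, their risks, and attainable and forbidden spaces are defined as before.

\begin{teo}[Critical exponents for Poisson processes]\label{teo:poisson}
In this setting, the following hold.
\begin{enumerate}[(i)]
\item If $f$ is not a.e.\ equal to a real analytic function on $\T$, an estimator with finite $H^1_0$ risk at some $u^{\theta_0}$ is unbiased at $u^\theta$ for at most finitely many $\theta$.
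\item If $f$ satisfies \eqref{eq:f} and $S$ is infinite, the conclusions of Theorem \ref{teo:main} hold for $p=2$, with $\gamma$ replaced by $\gamma/M$.
\end{enumerate}
\end{teo}

\begin{proof}
Fix $u=u^{\theta_0}$. For $h\in L^2$ we now let
\[
\cE(h):=e^{-\int_0^1h\,dt}\prod_{k\le X_1}\Big(1+\frac{h(T_k)}{\dot u(T_k)}\Big),\qquad\text{so that}\qquad\E^u\big[\cE(h)\overline{\cE(h')}\big]=\exp\int_0^1\frac{h\,\overline{h'}}{\dot u}\,dt .
\]
The map $\cE:L^2\to L^2(\p^u)$ is holomorphic and bounded on bounded sets, and \eqref{eq:id} remains valid. The proof of Theorem \ref{teo:h1} with $p=2$ used nothing else, and (i) follows.

Let $\beta>1/2$. The measure $dt/\dot u$ is comparable with $dt$, so \eqref{eq:Q} also holds for the weighted norms, with another $\Lambda$. The proof of Theorem \ref{teo:cr}, where hypercontractivity is not needed for $p=2$, bounds the risk from below by $cJ_{\alpha,2}$. The estimator \eqref{eq:ls} is unbiased. Its increments have variance $\int(\Pi1_{[s,t]})^2\dot u^\theta$, so its risk is at most $MJ_{\alpha,2}$. The quantity $J_{\alpha,2}$ is the same as in Section \ref{sec:shift}, which gives (a) and (b). The space $H^1_0$ is forbidden, by (i) if $r=1$ and by (b) if $r<1$.

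Let $r<1$ and $\beta=1/2$. For the lower bound, take $h=F_z-f_{\theta_0}$ as in \eqref{eq:h}. Splitting the sum at $k=1/d_\T(x,\tau)$ and summing the tail by parts, we get $|h(x)|^2\le C/d_\T(x,\tau)$. Since $1/\dot u$ is Lipschitz on $\T$,
\[
\log\|\cE(h)\|_{2,u}^2=\int_0^1\frac{|h|^2}{\dot u}\,dx=\frac{\|h\|^2}{\dot u(\tau)}+O(1)=\frac{\gamma}{\dot u(\tau)}\log\frac1\ell+O(1).
\]
Thus $\|\cE(h)\|^2_{2,u}\le C\ell^{-\gamma/M}$ whenever $\tau$ is within distance $1/\log(1/\ell)$ of a maximum point of $\dot u$. For small $\ell$, such $\tau$ fill a subset of $[\ell/2,1-\ell/2]$ of measure at least $1/\log(1/\ell)$. We repeat the proof of Proposition \ref{prop:lower}, integrating only over these $\tau$. For some $\ell_0$ and $j_1$, the $W^{\alpha,2}$ and $H^1_0$ risks are bounded from below, respectively, by
\[
c\int_0^{\ell_0}\frac{\ell^{\gamma/M-2\alpha}}{\log(1/\ell)}\,d\ell\qquad\text{and}\qquad c\sum_{j\ge j_1}\frac{2^{j(1-\gamma/M)}}{j}.
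\]
The first diverges for $\alpha\ge1/2+\gamma/(2M)$, and the second for $\gamma\le M$.

For existence in cases (c) and (d), we keep the functions $g_j$ of Proposition \ref{prop:upper}, take $b=0$, and define
\[
U_j(t):=\prod_{k\le X_1}\big(1+a\,g_j(t-T_k)\big).
\]
For $u=u^\theta$, with $x$ and $w$ as in that proof, the exponential formula for Poisson processes gives
\[
\E^u[U_j(t)]=(1-xw)^{-a},\qquad\E^u\big[|U_j(t)|^2\big]=|1-xw|^{-2a}\exp\Big(a^2\int_0^1|g_j(t-y)|^2\,\dot u(y)\,dy\Big).
\]
Hence \eqref{eq:U} holds for $p=q=2$, with $M\sigma_j^2$ in place of $\sigma_j^2$. We choose $a=\gamma/M$ if $\beta=1/2$, and $a=2-\beta$ if $\beta<1/2$. The rest of the proof is unchanged, except that we add $\lambda t$ to $\xi_t$.
\end{proof}

\begin{oss}
If the shift is an $S$-valued random variable, drawn before the observation starts, then $X$ is a Cox process of the kind considered in \cite[Section 3]{MPT17}. Conditioning on the shift shows that our estimators remain unbiased, with the same bounds on the risk. We have not determined the thresholds for Poisson processes when $p\ne2$, nor characterized all the analytic signals for which $H^1_0$ is attainable.
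\end{oss}

\end{document}
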